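# CHAOS AND UNIVERSALITY OF CROSS-LAYER TENSOR CONSENSUS UNDER FIXED UPLOADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fed3DLoRA weights each client update by its coordinate energies, measured in shared bases that the server re-estimates in every round. We ask what this server does when the clients keep uploading the same adapters. Averaging settles after one round. We show that the consensus can reproduce any continuous dynamics to arbitrary accuracy, in a dimension limited only by the mode ranks. The shared bases encode the current adapter, and a pair of clients at the clipping threshold acts on this encoding as a ReLU unit. Any $d$-dimensional vector field with $N$ such units is realised, to any tolerance, by $2N+5d+3$ fixed rank-one uploads. At the published hyperparameters, this yields cycles exponentially long in the number of clients and instances on which no non-summable schedule of steps at most one converges. With step one half, three uploads on an equilateral triangle already produce chaos. A rank-two change of the metric restores convergence at small steps.

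## 1 INTRODUCTION

Federated fine-tuning with low-rank adaptation (LoRA; Hu et al., 2022) requires a rule for merging client adapters. Fed3DLoRA (Anonymous, 2027) subtracts the downloaded adapter from each upload, fits shared tensor bases to the differences, and takes a matrix-weighted mean in these bases. Its analysis shows that the server stays put when every client returns its download. It also gives a stationarity bound with a residual term, which says nothing about the motion inside the residual region.

There is a second way for training to be finished: every client has solved its local problem and returns the same solution, whatever it downloads. *Does the server then settle?* No new information arrives, and with squared-distance losses the task is just to compute a mean. However, the bases depend on the current adapter through the subtraction, and the next adapter depends on the bases through the coordinate energies. The source encounters half of this loop as a reproducibility issue, when nearly equal eigenvalues make one recorded output sensitive to the thread count (its Appendix A.3).

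We close the loop and determine what it can generate. There are three contributions.

(1) For three clients and two layers, we compute the server map in closed form. At step one half it has the angle-quadrupling map as a factor, and this persists on an open set of uploads (§3.1).

(2) We prove that the server is a universal recurrent network with two clients per unit, already at the published hyperparameters and mode ranks (§3.2–3.3).

(3) We identify the responsible components and give a metric whose stationarity bound has no residual term under exact gradients and exact write-back (§4).

## 2 Federated Mean Estimation

**Objective.** All $C$ clients participate in every round, with weights $w_k>0$ summing to one. The adapters of one projection family form a tensor $X\in\mathbb R^{L\times m\times n}$. Client $k$ has a target $Z_k$ and loss $f_k(X)=\frac12\|X-Z_k\|_F^2$, so $f=\sum_kw_kf_k$ is minimised at the weighted mean of the targets.

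**Server operator.** Given updates $\mathcal D_k$, Fed3DLoRA forms the Gram matrix $\sum_kw_k\mathcal D_{k(j)}\mathcal D_{k(j)}^\top$ of each mode and keeps $c_L$, $c_O$ and $c_I$ leading eigenvectors. These define an isometry $\mathcal T$ from $\mathbb R^p$, $p=c_Lc_Oc_I$, a projector $P=\mathcal T\mathcal T^*$, and cores $g_k=\mathcal T^*\mathcal D_k$. With $v_k=g_k/\|g_k\|$ (zero if $g_k=0$),

$$M_k=\lambda I+\mathrm{Diag}(q_k)+\mu v_kv_k^\top,\qquad q_k[i]=\min\{p\,v_k[i]^2,c\},\tag{1}$$

$$g^\star=\bar M^{-1}\sum_kw_kM_kg_k,\qquad \mathcal D^\star=(I-P)\bar{\mathcal D}+\mathcal Tg^\star .\tag{2}$$

Bars denote weighted means. The *published values* are $(\lambda,\mu,c)=(0.01,1,10)$ and $(c_L,c_O,c_I)=(16,128,128)$. We work in exact arithmetic, without the implementation's machine-epsilon guards.

Let $G(X)$ be the output (2) for $\mathcal D_k=Z_k-X$. We study

$$X^{t+1}=X^t+\gamma_tG(X^t).\tag{3}$$

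For $\gamma_t=1$ this is the published algorithm with fixed uploads $Z_k$. Since (2) is homogeneous of degree one, a smaller $\gamma_t$ can be read either as a server step or as a product-space gradient step taken by each client. Under averaging, the error is multiplied by $1-\gamma_t$ in each round.

**Rank-one instances.** Our examples are supported on $J$ entries along one mode, such as the top-left entries of $J$ layers, with $J$ at most the rank of that mode. Every layer then has rank at most one. All clients receive the whole adapter, and the rank truncation at write-back does nothing.

Write $x,z_k\in\mathbb R^J$ for these entries, $y_k=z_k-x$, $\hat y_k=y_k/\|y_k\|$, and $\Sigma$ for the weighted covariance of the targets. Two Gram matrices have rank one. The third is, up to zero padding,

$$H(x)=\Sigma+(x-\bar z)(x-\bar z)^\top .\tag{4}$$

Wherever we use it, $H(x)$ is positive definite with simple eigenvalues and unit eigenvectors $u_j$. The core of client $k$ consists of the numbers $\pm\langle u_j,y_k\rangle$ and zeros. Hence the support is preserved, and in the original coordinates

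$$G(x)=\bar M^{-1}\sum_kw_kM_ky_k,\qquad M_k=\lambda I+\mu\hat y_k\hat y_k^\top+\sum_j\min\{p\langle u_j,\hat y_k\rangle^2,c\}\,u_ju_j^\top .\tag{5}$$

No sign convention or tie-breaking rule enters (5).

## 3 Dynamics of the Consensus

We first give a solvable example (§3.1), then show how to prescribe the field $G$ (§3.2) and derive statements valid for all rounds (§3.3). Proofs are in the appendices.

### 3.1 Three clients

Place three equally weighted targets at the cube roots of unity in $\mathbb R^2=\mathbb C$. Their covariance is isotropic, so by (4) the shared basis points along the current error $x=re^{i\theta}$. Energy weighting responds to the third moments of the targets in this basis, which are proportional to $(\cos3\theta,\sin3\theta)$. Rotating back adds a further $\theta$.

**Theorem 1** (Three-client chaos). *Take these targets, $(\lambda,\mu,c)=(0.01,1,10)$, mode ranks $(2,1,1)$, and $\Phi(x)=x+\frac12G(x)$.*

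*(a) There is $r_0>0$ such that $\Phi$ maps $\{0<|x|\le\frac12\}$ into the interior of $\mathcal A=\{r_0\le|x|\le\frac12\}$. Moreover, $\Phi(re^{i\theta})\to e^{4i\theta}/6.04$ as $r\to0$.*

*(b) There is a continuous surjection $h:\mathcal A\to\mathbb R/2\pi\mathbb Z$ with $h\circ\Phi=4h$. In particular, $\Phi|_{\mathcal A}$ has topological entropy at least $\log4$. This remains true for all sufficiently close targets in $\mathbb R^2$ and weights.*

*(c) For almost every initial point with $|x|\le\frac12$, the iterates do not converge.*

Thus an adapter arbitrarily close to the optimum is moved, in one round, to about one sixth of the clients' distance from it.

### 3.2 Clients as ReLU units

A *ReLU field of size $N$* on $\mathbb R^d$ is an affine map plus $N$ terms $\pm\alpha(\cdot)_+e_i$, each with its own affine function $\alpha$ and coordinate vector $e_i$. These fields approximate every continuous field uniformly on compact sets, by the theorem of Leshno et al. (1993) applied to each coordinate. We write vectors of $\mathbb R^{d+1}$ as $x=(x_0,x')$.

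**Theorem 2** (Universality). *Let $\lambda,c>0$, $\mu\ge0$, $J=d+1\le\max\{c_L,c_O,c_I\}$ and $p>cJ$. Put $a=(\lambda+c+\mu)/(\lambda+c+\mu/J)$. For every ReLU field $F$ of size $N$, compact cube $Q\subset\mathbb R^d$ and $\tau>0$, there are $\omega>0$ and a rank-one instance with at most $2N+5d+3$ clients such that*

$$\|G(x)'-F(x')\|<\tau,\qquad |G(x)_0+ax_0|<\omega/2\qquad\text{on }[-\omega,\omega]\times Q.\tag{6}$$

*The optimum lies outside this box. The conclusion persists under small changes of the targets in $\mathbb R^J$ and of the weights.*

Since $a\ge1$, the second inequality keeps $|x_0|\le\omega$ for every step $\gamma\le\min\{1,3/(2a)\}$. The other coordinates follow the Euler scheme of $F$, with error below $\gamma\tau$ per round, for as long as they remain in $Q$.

The number of clients does not depend on $\tau$. The published values give $a<1.1$, so they admit every $\gamma\le1$ and every $d\le127$. Equal weights can be obtained, at the cost of more clients, by choosing rational weights and repeating targets.

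### 3.3 Consequences for all rounds

**Corollary 1.** *Let $(\lambda,\mu,c)$ have their published values, and let the mode ranks satisfy the conditions of Theorem 2, with $d=2$ in (a) and (b).*

*(a) There are an instance and a non-empty open set of initial points in $\mathbb R^3$ from which (3) fails to converge for every sequence $\gamma_t\in(0,1]$ with $\sum_t\gamma_t=\infty$, including adaptively chosen sequences.*

*(b) For $\gamma_t=1$, there are instances of arbitrarily large topological entropy.*

*(c) Let $B:\{0,1\}^d\to\{0,1\}^d$ have each output depend on at most two inputs. There are at most $17d+3$ fixed uploads such that, for $\gamma_t=1$ and every initial point $(0,\sigma)$ with $\sigma\in\{0,1\}^d$,*

$$\|(x^t)'-B^t(\sigma)\|_\infty<1/12\qquad\text{for all }t.$$

*In particular, the rounded adapter can have least period $2^d-1$.*

Part (a) shows that the effect is not overshooting. It also shows that the residual term in the source's Theorem 1 cannot be dropped, even with unbiased, noiseless updates and exact write-back.

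## 4 Which Components Matter

The constructions combine re-estimated bases with the diagonal term of (1). With frozen bases the field can no longer be prescribed, because it cannot even have two zeros.

**Proposition 1** (Frozen bases). *Let $\lambda+\mu\ge1$ and $c=10$. If $\mathcal T$ is held fixed, then $G$ has exactly one zero, for all targets and weights.*

Alternatively, the server can keep its adaptive bases and apply the diagonal term only orthogonally to the client's own update:

$$\tilde M_k=\lambda I+\mu v_kv_k^\top+(I-v_kv_k^\top)\,\mathrm{Diag}(q_k)\,(I-v_kv_k^\top).\tag{7}$$

This metric is diagonal plus rank two, so the Woodbury identity reduces (2) to a $2C\times2C$ solve. It satisfies $\tilde M_kg_k=(\lambda+\mu)g_k$, a secant condition of the kind used in quasi-Newton methods (Dennis & Moré, 1977).

**Proposition 2** (No residual term). *Let $f=\sum_kw_kf_k$ be any $L_f$-smooth objective bounded below by $f^\star$. Suppose that all clients participate, $\mathcal D_k=-\gamma\nabla f_k(X^t)$, and the write-back is exact. With the metric (7), arbitrary orthonormal bases in each round, and $\gamma\le\lambda/((\lambda+\mu)L_f)$,*

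$$\frac1T\sum_{t<T}\|\nabla f(X^t)\|_F^2\le\frac{\lambda+\max\{\mu,c\}}{\lambda+\mu}\cdot\frac{2\,(f(X^0)-f^\star)}{\gamma T}.$$

*For mean estimation, the iterates converge geometrically to the mean.*

The case $c=0$ covers the source's rank-one metric alone.

## 5 Related Work

The closest work is Fed3DLoRA (Anonymous, 2027), whose bounds are consistent with our results. Its consensus has the form of Fisher-weighted merging (Matena & Raffel, 2022), where the metrics do not depend on a server state. Local training can make the federated field non-conservative (Charles & Rush, 2022), and on quadratics it can replace the objective by a surrogate with a different minimiser (Wang, 2026). Neither effect occurs for our losses, whose Hessians are all the identity. Nonlinear processing of updates, such as taking signs, is known to prevent convergence (Karimireddy et al., 2019), and data-dependent canonical frames are often unavoidably discontinuous (Dym et al., 2024). Our dynamics take place where the operator is continuous.

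Theorem 2 is modelled on universality results for aggregate demand (Debreu, 1974), competing species (Smale, 1976) and learning in games (Andrade et al., 2021). Those constructions encode the dynamics in preferences, interactions or payoffs, whereas each client here only pulls straight towards a fixed point. We know of no earlier universality theorem for a federated aggregation rule on mean estimation. The semiconjugacy argument in Theorem 1 is classical (Franks, 1970), as is the simulation of discrete computation by saturated units (Siegelmann & Sontag, 1995).

## 6 Conclusion

Weighting coordinates in bases fitted to the same updates gives the server dynamics of its own, which fixed uploads can program. The instances are constructed, and we do not claim that this behaviour occurs in the source's ten-round experiments. In Theorem 1 the motion is comparable to the spread of the clients. In Theorem 2 it is much smaller and relies on nearly equal Gram eigenvalues. The metric (7) removes the effect at small steps under full participation; we have not analysed it under client sampling.

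## A Proof of Theorem 1

**Closed form.** Let $x=re^{i\theta}$ with $0<r\le\frac12$. Since $\Sigma=\frac12I$, the eigenbasis of (4) is $(e^{i\theta},ie^{i\theta})$. In this basis the updates are $y=\zeta-r$, where $\zeta$ runs over the roots of $\zeta^3=e^{-3i\theta}$. Clipping is inactive because $p=2<c$. For $y=|y|e^{i\alpha}$, with conjugate $y^*$,

$$q=(1+\cos2\alpha,\;1-\cos2\alpha),\qquad q\odot y=2|y|(\cos^3\alpha+i\sin^3\alpha)=\tfrac32y+\tfrac12\,\frac{(y^*)^2}{y}.$$

Define

$$s=s_1+is_2=\frac{1-r^2}{e^{-3i\theta}-r^3}.$$

We have $y^*=\zeta^{-1}-r$ and $1/y=(\zeta^2+r\zeta+r^2)/(e^{-3i\theta}-r^3)$. The powers $\zeta^{\pm1},\zeta^{\pm2}$ average to zero over the clients. Hence $e^{-2i\alpha}=y^*/y$ averages to $rs$, and $(y^*)^2/y$ averages to $(1-r^2)s$. In the rotated basis this gives

$$b:=\sum_kw_kM_ky_k=-2.51\,r+\tfrac12(1-r^2)s,\qquad 
\bar M=\begin{pmatrix}1.51+\frac32rs_1&-\frac12rs_2\\[2pt]-\frac12rs_2&1.51-\frac32rs_1\end{pmatrix}.$$

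Therefore $\Phi(x)=e^{i\theta}\bar M^{-1}v$, where

$$v=\bar M\binom r0+\frac b2=\Big(0.255\,r+\tfrac14(1+5r^2)s_1,\;\;\tfrac14(1-3r^2)s_2\Big).\tag{8}$$

**Outer bound.** For fixed $r$, the number $s$ lies on the circle with real diameter $[-\frac{1-r^2}{1+r^3},\frac{1-r^2}{1-r^3}]$. For $r\le\frac12$ it follows that

$$\tfrac23\le|s|\le1,\qquad r|s|\le\tfrac37,\qquad s_1\ge-(1-r^2).$$

Consequently,

$$v_1-\tfrac13\bar M_{11}\le0.255\,r+\tfrac14(1-2r+5r^2)-\tfrac12\le0.1275+\tfrac5{16}-\tfrac12<0,$$

$$-v_1-\tfrac13\bar M_{11}\le\tfrac14\big[(1-r^2)(1+2r+5r^2)-r\big]-\tfrac12\le\tfrac{31}{64}-\tfrac12<0.$$

The bracket is largest at $r=\frac12$, because its derivative $1+8r-6r^2-20r^3$ is at least $1$ on $[0,\frac12]$. By Cauchy–Schwarz,

$$6|v_2|+\tfrac32r|s_1|\le\tfrac32\sqrt{(1-3r^2)^2+r^2}\le\tfrac32 .$$

Thus $|v_1|\le\bar M_{11}/3$ and $|v_2|\le\bar M_{22}/6$.

The diagonal entries of $\bar M$ are at least $\frac67$, and the off-diagonal entries have modulus at most $\frac3{14}$. So $\bar M=\Lambda(I+E)$, where $\Lambda$ is its diagonal and $\|E\|\le\frac14$. Hence

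$$|\Phi(x)|\le\tfrac43\sqrt{\tfrac19+\tfrac1{36}}=\tfrac{2\sqrt5}9<\tfrac12 .$$

**Inner bound.** If $v=0$, then $s_2=0$ and $|s_1|=1.02\,r/(1+5r^2)\le0.51$, contradicting $|s|\ge\frac23$. The formula for $\Phi$ extends continuously to the compact cylinder $[0,\frac12]\times\mathbb R/2\pi\mathbb Z$ and has no zero there. So $|\Phi|\ge2r_0$ for some $r_0>0$. At $r=0$ it equals $e^{4i\theta}/6.04$. This proves (a).

**Semiconjugacy.** By homotopy to $r=0$, the map $\Phi$ has degree $4$ on $\mathcal A$. Lift it to a map $\tilde\Phi$ of $[r_0,\frac12]\times\mathbb R$. The function $\theta\circ\tilde\Phi-4\theta$ is periodic in $\theta$ and hence bounded. Therefore

$$h=\lim_{t\to\infty}4^{-t}\,\theta\circ\tilde\Phi^t$$

exists as a uniform limit. It satisfies $h\circ\tilde\Phi=4h$ and $h(r,\theta+2\pi)=h(r,\theta)+2\pi$, so it descends to the required surjection. The quadrupling map has entropy $\log4$, and entropy cannot increase under a factor map.

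On $\mathcal A$, the eigenvalues of (4) are simple and no $y_k$ vanishes. Thus (5) is jointly continuous in $x$, the targets and the weights. Invariance of $\mathcal A$ and the degree persist under perturbation, which proves (b).

**Non-convergence.** A convergent orbit tends to a point of $\mathcal A$ with $b=0$. There $s$ is real and positive, so $\theta\in\frac{2\pi}3\mathbb Z$. By symmetry take $\theta=0$. This ray is invariant, and $\bar M$ is diagonal on it. At the fixed point, the new angle $\theta^+$ satisfies

$$\partial_\theta\theta^+=1+\frac{\partial_\theta b_2}{2r\bar M_{22}}>1,\qquad\text{since}\quad\partial_\theta s=\frac{3i(1-r^2)}{(1-r^3)^2}.$$

Hence $|\theta^+|\ge(1+\delta)|\theta|$ nearby, for some $\delta>0$, and an orbit converging to this point must land on the ray.

Every convergent orbit therefore starts in the zero set of $\mathrm{Im}(\Phi^t(x)^3)$ for some $t$. This function is real-analytic on the punctured disc. It is not identically zero, because $\Phi^t$ has degree $4^t$. Each of these countably many zero sets has measure zero, which proves (c). □

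## B Proof of Theorem 2 and Corollary 1

### B.1 Isolating the nonlinearity

Index the coordinates by $0,\dots,d$, and set

$$t_0=\sqrt{c/p}<J^{-1/2},\qquad\kappa=\lambda+c+\mu,\qquad m_0=\lambda+c+\mu/J.$$

For a basis $U=(u_j)$ define

$$\varphi(t)=t\,(c-pt^2)_+,\qquad\Psi(y,U)=\|y\|\sum_j\varphi\Big(\frac{\langle u_j,y\rangle}{\|y\|}\Big)u_j .$$

The map $\Psi$ is odd in $y$ and locally Lipschitz for $y\ne0$. The function $\varphi$ vanishes for $|t|\ge t_0$, is smooth away from $\pm t_0$, and satisfies

$$\varphi(t_0-s)=2c\,s_++O(s^2).\tag{9}$$

By (5), $M_ky_k=\kappa y_k-\Psi(y_k,U)$. If $\bar z=0$, then

$$\bar M\,G(x)=-\kappa x-\sum_kw_k\Psi(z_k-x,U).\tag{10}$$

We construct an instance depending on a small $\epsilon>0$ and evaluate (10) at

$$x=\epsilon^3\mathbf 1+\epsilon^4\xi,\qquad\xi\in[-1,1]\times Q .$$

All $O(\cdot)$ terms are uniform in $\xi$, with constants independent of $\epsilon$.

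### B.2 The construction

**Step 1: the basis encodes the adapter.** In Step 4 we will arrange, exactly, that

$$\bar z=0,\qquad\Sigma=J^{-1}I+\epsilon^5\,\mathrm{Diag}(0,1,\dots,d)-\epsilon^6\mathbf 1\mathbf 1^\top .\tag{11}$$

Then (4) becomes

$$H(x)=J^{-1}I+\epsilon^5\big[\mathrm{Diag}(0,\dots,d)+\epsilon^2(\mathbf 1\xi^\top+\xi\mathbf 1^\top)+\epsilon^3\xi\xi^\top\big].$$

For small $\epsilon$ its eigenvalues are positive and simple. First-order perturbation of the bracket gives

$$u_i=e_i+\epsilon^2\sum_{j\ne i}\frac{\xi_i+\xi_j}{i-j}\,e_j+O(\epsilon^3).\tag{12}$$

For $i\ge1$ and $b\perp e_i$, put

$$\ell_{i,b}(\xi)=\sum_{j\ne i}b_j\frac{\xi_i+\xi_j}{i-j}.$$

On $\{\xi_0=0\}$, the term $j=0$ supplies $\xi_i$ and the other terms supply $\xi_i+\xi_j$. For each $i\ge1$, the forms $\ell_{i,b}(0,\cdot)$ therefore exhaust the linear forms on $\mathbb R^d$.

On $Q$, an affine function is a constant plus one ReLU that is active throughout. Hence $m_0F(\xi')+\kappa\xi'$ is a constant vector plus at most $N+d$ terms

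$$\pm\rho\,\big(\beta-\ell_{i,b}(0,\xi')\big)_+e_i,\qquad\rho>0,\quad\|b\|^2=1-t_0^2,\tag{13}$$

where the norm of $b$ has been fixed by homogeneity. We may also assume $|b_j|\ne t_0$ for all $j$. For $d=1$ this follows from $t_0^2<\frac12$. For $d\ge2$ we perturb each $b$ on its sphere, changing $F$ by less than $\tau/3$ on $Q$.

**Step 2: two clients per unit.** Fix a term (13), and let

$$z(\beta)=\Big(t_0-\frac{\epsilon^2\beta}{1-t_0^2}\Big)e_i+b .$$

Then $\|z(\beta)\|=1-\epsilon^2t_0\beta/(1-t_0^2)+O(\epsilon^4)$, and (12) gives

$$\frac{\langle u_i,z(\beta)\rangle}{\|z(\beta)\|}=t_0-\epsilon^2\big(\beta-\ell_{i,b}(\xi)\big)+O(\epsilon^3).$$

By (9), the $i$-th summand of $\Psi(z(\beta),U)$ is $2c\,\epsilon^2(\beta-\ell_{i,b}(\xi))_+e_i+O(\epsilon^3)$.

Choose $\beta'$ below the minimum of $\ell_{i,b}$ on $[-1,1]\times Q$, so that its ReLU is never active. The summands $j\ne i$ are smooth near $(t_0e_i+b,I)$, because $|b_j|\ne t_0$. Also $z(\beta)-z(\beta')$ is a fixed vector times $\epsilon^2$, and $U=I+O(\epsilon^2)$. The values of these summands at $z(\beta)$ and $z(\beta')$ thus differ by a fixed vector times $\epsilon^2$, up to $O(\epsilon^4)$.

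Add two clients with targets $\mp z(\beta)$ and $\pm z(\beta')$, each of weight $\rho\epsilon^2/(2c)$. Subtracting $x$ from a target changes $\Psi$ by $O(\epsilon^3)$. By oddness, the pair contributes

$$\pm\epsilon^4\rho\,\big(\beta-\ell_{i,b}(\xi)\big)_+e_i+\epsilon^4\,\mathrm{const}+O(\epsilon^5)\tag{14}$$

to $-\sum_kw_k\Psi(z_k-x,U)$, where the constant vector depends on neither $\xi$ nor $\epsilon$.

**Step 3: one client per offset.** For each $i\in\{0,\dots,d\}$, add a unit target whose $i$-th coordinate is $-t_0/2$ and whose other coordinates are equal and positive. Those coordinates exceed $t_0$, since $(1-t_0^2/4)/d>1/J$. For this client,

$$-\Psi(z-x,U)=\tfrac38ct_0\,e_i+O(\epsilon^2).$$

Give it weight $(\kappa\epsilon^3+\nu_i\epsilon^4)/(\frac38ct_0)$, which is positive for small $\epsilon$. Together these clients contribute

$$\kappa\epsilon^3\mathbf 1+\epsilon^4\nu+O(\epsilon^5).\tag{15}$$

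Choose $\nu$ to cancel the constants in (14) and to supply the constant vector of Step 1 in coordinates $1,\dots,d$.

**Step 4: saturated clients fix the moments.** The clients so far have total weight $W$, first moment $\mathbf m=\sum w_kz_k$ and second moment $\mathbf S=\sum w_kz_kz_k^\top$, all of size $O(\epsilon^2)$.

Let $K\le2J$ be the least power of two exceeding $J$. Take $J$ non-constant columns of the Sylvester–Hadamard matrix of order $K$. The resulting rows $\sigma_l\in\{\pm1\}^J$ have mean zero and covariance $I$. Add $K$ clients of weight $(1-W)/K$ with targets $A\sigma_l+\mathbf t$, where

$$\mathbf t=-\frac{\mathbf m}{1-W},\qquad A=\Big(\frac{\Sigma-\mathbf S}{1-W}-\mathbf t\mathbf t^\top\Big)^{1/2}=J^{-1/2}I+O(\epsilon^2),$$

and $\Sigma$ is the matrix prescribed in (11). The weights now sum to one, and (11) holds exactly.

For these clients, $|\langle u_j,\hat y\rangle|=J^{-1/2}+O(\epsilon^2)>t_0$ for every $j$. Their $\Psi$ therefore vanishes, and their metrics are $(\lambda+c)I+\mu\hat y\hat y^\top$. All other metrics are bounded and carry weight $O(\epsilon^2)$, so

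$$\bar M=m_0I+O(\epsilon^2).\tag{16}$$

**Conclusion.** Insert (14)–(16) into (10). The terms of order $\epsilon^3$ cancel, leaving

$$\epsilon^{-4}G(x)_0=-a\xi_0+O(\epsilon),\qquad\|\epsilon^{-4}G(x)'-F(\xi')\|\le\tau/3+O(|\xi_0|+\epsilon).$$

Choose $\omega\le1$ small, and then $\epsilon$ small relative to $\omega$.

Finally replace every target $z_k$ by $\epsilon^{-4}(z_k-\epsilon^3\mathbf 1)$. The field depends only on the differences $z_k-x$ and is homogeneous in them. The new field at $\xi$ is thus $\epsilon^{-4}G(\epsilon^3\mathbf 1+\epsilon^4\xi)$, which gives (6). The optimum becomes $-\epsilon^{-1}\mathbf 1$, outside the box.

There are at most $2(N+d)+J+2J=2N+5d+3$ clients. On the compact box, the eigenvalues are simple and no update vanishes. The strict inequalities (6) therefore persist under perturbation. □

### B.3 Proof of Corollary 1

In each case $|x_0|\le\omega$ is preserved while $x'\in Q$, so it suffices to follow $x'$.

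(a) On the annulus $\frac12\le r\le\frac32$, take $F=\frac1{10}((1-r)e_r+e_\theta)$ in polar coordinates. ReLU approximation and Theorem 2, with $Q=[-2,2]^2$, give an instance with total error below $\frac1{100}$ on the annulus.

An exact Euler step has radial component $r+\frac\gamma{10}(1-r)\ge\frac12$ and tangential component $\frac\gamma{10}$. The latter adds at most $\gamma^2/100$ to the norm. Including the error,

$$|r^+-1|\le\tfrac12\big(1-\tfrac\gamma{10}\big)+\tfrac\gamma{50}<\tfrac12 .$$

So the annulus is invariant. The actual tangential component lies in $[0.09\gamma,0.11\gamma]$, and the angle increases by between $\gamma/20$ and $\gamma/4$. If $\sum_t\gamma_t=\infty$, the orbit winds around the annulus forever.

(b) On the same annulus take $x'+F(x')=e^{ik\theta}$ for an integer $k\ge2$, and realise $F$ with total error below $\frac12$. The product of $[-\omega,\omega]$ with the annulus is invariant, and the angular degree is $k$. The semiconjugacy argument of Appendix A gives entropy at least $\log k$.

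(c) Write $B_i(\sigma)=\chi_i(\sigma_j+2\sigma_l)$, where $j,l$ depend on $i$. Choose $\chi_i$ continuous, piecewise linear, and constant within distance $\frac14$ of each of $0,1,2,3$. It has at most three ramps, so six ReLUs suffice.

Apply Theorem 2 to $F_i(x')=\chi_i(x_j+2x_l)-x_i$, with $Q=[-1,2]^d$, $N\le6d$ and $\tau=\frac1{12}$. If $\|x'-\sigma\|_\infty<\frac1{12}$, then $x'+F(x')=B(\sigma)$ exactly. The next iterate is thus within $\frac1{12}$ of $B(\sigma)$, and induction applies.

For the period, let $B$ be multiplication by a primitive element of $\mathbb F_{2^d}$, written in its power basis. Each output is the sum modulo two of at most two inputs, and every non-zero orbit has period $2^d-1$. □

## C Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\psi(g)=M(g)g=(\lambda+\mu)g+q(g)\odot g$, a Lipschitz map. With fixed bases, $G(X)=0$ exactly when

$$(I-P)X=(I-P)\bar Z\qquad\text{and}\qquad\sum_kw_k\,\psi(\mathcal T^*Z_k-\mathcal T^*X)=0.$$

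A continuous strongly monotone map of $\mathbb R^p$ is a bijection, so it suffices to show that $\psi$ is strongly monotone.

Take $g\ne0$ with no coordinate at the clipping threshold, and let $v=g/\|g\|$. On unclipped coordinates put $\tilde q_i=q[i]$ and $K_i=\lambda+\mu+3q[i]$. On clipped coordinates put $\tilde q_i=0$ and $K_i=\lambda+\mu+10$. Differentiation gives

$$u^\top D\psi(g)\,u=\sum_iK_iu_i^2-2\Big(\sum_i\tilde q_iv_iu_i\Big)\Big(\sum_iv_iu_i\Big).$$

By $2\alpha\beta\le(\alpha+3\beta)^2/6$ and Cauchy–Schwarz, the subtracted term is at most $S\sum_iK_iu_i^2$, where

$$S=\sum_iv_i^2\,\frac{(\tilde q_i+3)^2}{6K_i}.$$

The function $(q+3)^2/(6(1+3q))$ is convex, equals $1.5$ at $q=0$, and is below $0.91$ at $q=0.4$ and $q=10$. On $(0,10]$ it is therefore at most

$$0.91+0.6\,(1-2.5q)_+\le0.91+0.06/q.$$

On clipped coordinates the fraction in $S$ is at most $9/66$. Each non-zero unclipped coordinate has $v_i^2/q[i]=1/p$, so $S\le0.97$. Thus $u^\top D\psi\,u\ge0.03\|u\|^2$ almost everywhere. Since $\psi$ is Lipschitz, it is strongly monotone. □

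*Proof of Proposition 2.* We have $\tilde M_kg_k=(\lambda+\mu)g_k$ and $\lambda I\preceq\tilde M_k\preceq(\lambda+\max\{\mu,c\})I$. Hence $\mathcal D^\star=-\gamma A_t\nabla f(X^t)$, where

$$A_t=I-P+(\lambda+\mu)\,\mathcal T\Big(\sum_kw_k\tilde M_k\Big)^{-1}\mathcal T^* .$$

This operator is symmetric, with spectrum between $a_-=(\lambda+\mu)/(\lambda+\max\{\mu,c\})$ and $a_+=(\lambda+\mu)/\lambda$. Smoothness, $A_t^2\preceq a_+A_t$ and $\gamma L_fa_+\le1$ give

$$f(X^{t+1})\le f(X^t)-\tfrac\gamma2\big\langle\nabla f(X^t),A_t\nabla f(X^t)\big\rangle\le f(X^t)-\tfrac{\gamma a_-}2\|\nabla f(X^t)\|_F^2 .$$

Summing over $t$ proves the bound. For mean estimation, $\|\nabla f\|_F^2=2(f-\min f)$, so the optimality gap contracts by at least the factor $1-\gamma a_-$ in every round. □
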